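\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,total={6.2in,8.5in}]{geometry}

\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\xv}{\bm x}
\newcommand{\xast}{\bm x^\ast}
\newcommand{\lamast}{\lambda^\ast}
\newcommand{\xk}{\bm x_{(k)}}
\newcommand{\xz}{\bm x_{(0)}}
\newcommand{\xkpo}{\bm x_{(k+1)}}
\newcommand{\grad}{\bm g}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof of local quadratic convergence\\ for the Newton correction methods for symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton correction method and its orthogonal variant compute real eigenpairs of symmetric tensors. Jaffe, Weiss and Nadler proved that both converge locally, at a quadratic rate, to an eigenpair whose projected Hessian is nonsingular, provided for the first method that the eigenvalue is nonzero. We give one short proof of both theorems. Each method is written as the iteration of a smooth map on an open subset of $\R^n$, given by a common formula. At the eigenvector, the Jacobian of this map is a product of two block diagonal matrices with complementary zero blocks, and so it vanishes. The only estimate in the proof is a final application of Taylor's theorem.
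\end{abstract}

\section{Introduction}

The real eigenpairs of a symmetric tensor, defined by Lim \cite{Lim} and Qi \cite{Qi}, describe the critical points of a homogeneous polynomial on the unit sphere. They are used, for example, to estimate latent variable models from moments \cite{AGHKT}.

A standard way to compute them is the shifted power method of Kolda and Mayo \cite{KM}, whose attracting points are local extrema of the polynomial. To reach saddle points as well, Jaffe, Weiss and Nadler \cite{JWN} introduced the Newton correction method (NCM) and the orthogonal Newton correction method (O--NCM). Their main result has two parts. O--NCM converges quadratically from any unit vector close enough to an eigenvector with a nonsingular projected Hessian, whether definite or not. NCM does the same if the eigenvalue is also nonzero.

In this work we prove both parts by a single computation. We use the classical principle that a smooth map converges quadratically near a fixed point where its Jacobian vanishes. Our contribution is to put the two methods in a form for which this vanishing can be read off, without charts or error recursions. In that form the methods differ, at the eigenvector, in just one matrix entry. The normalization step discards this entry, so all that matters is that it is nonzero.

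Section \ref{sec:problem} fixes the definitions and Section \ref{sec:earlier} reviews the known proofs. Section \ref{sec:methods} states the theorems and the common form, and Section \ref{sec:discussion} compares the arguments. The full proof is in Appendix \ref{app:proof}. It relies only on linear algebra and multivariable calculus.

\paragraph{Notation}
The norm $\nrm{\cdot}$ is Euclidean, and $S_{n-1}$ is the unit sphere of $\R^n$. We write $D$ for the derivative, $\sigma_{\min}$ for the smallest singular value, and $\diag(B,b)$ for the block diagonal matrix with an $(n-1)\times(n-1)$ block $B$ and a last entry $b$. We set $P_{\xv}=I-\xv\xv^T$ for $\xv\in\R^n$, and $N(\xv)=\xv/\nrm{\xv}$ for $\xv\ne\bm 0$.

\section{The symmetric tensor eigen-problem}\label{sec:problem}

Throughout, $\T$ is a fixed real symmetric tensor of order $m\ge2$ and dimension $n$, regarded as a symmetric $m$-linear form on $\R^n$. Leaving one or two of its arguments free gives the vector $\T(I,\xv,\dots,\xv)$ and the symmetric matrix $\T(I,I,\xv,\dots,\xv)$.

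\begin{definition}
A real eigenpair of $\T$ consists of $\xast\in S_{n-1}$ and $\lamast\in\R$ with $\T(I,\xast,\dots,\xast)=\lamast\xast$.
\end{definition}

Following \cite{JWN}, let $\mu(\xv)=\T(\xv,\dots,\xv)$ and
\begin{align*}
\grad(\xv)&=\T(I,\xv,\dots,\xv)-\mu(\xv)\xv,\\
H(\xv)&=(m-1)\T(I,I,\xv,\dots,\xv)-\mu(\xv)I,\\
A(\xv)&=H(\xv)-m\,\xv\,\T(I,\xv,\dots,\xv)^T.
\end{align*}
We regard these as polynomials on all of $\R^n$. Since $\nabla\mu(\xv)=m\T(I,\xv,\dots,\xv)$, the product rule gives $D\grad=A$. On the sphere $\xv^T\grad(\xv)=0$. The eigenvectors are the zeros of $\grad$ on the sphere, and $\lamast=\mu(\xast)$.

\paragraph{Stable eigenpairs}
For $\xv\in S_{n-1}$, let the columns of $U_{\xv}\in\R^{n\times(n-1)}$ be any orthonormal basis of $\xv^\perp$, so that $U_{\xv}U_{\xv}^T=P_{\xv}$. The \emph{projected Hessian} is the symmetric matrix $H_p(\xv)=U_{\xv}^TH(\xv)U_{\xv}$.

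\begin{definition}
Let $\gamma>0$. The eigenpair $(\xast,\lamast)$ is $\gamma$-Newton-stable if $H_p(\xast)$ has no eigenvalue in $(-\gamma,\gamma)$.
\end{definition}

\section{Earlier convergence proofs}\label{sec:earlier}

The original proofs in \cite{JWN} treat the two methods separately. Each expands an exact correction equation into multilinear terms, bounds the terms that the method neglects, and passes through its own normalization lemma. For O--NCM, a correction to the eigenvalue has to be bounded as well.

\paragraph{Direct estimates}
NCM is a Euclidean Newton step for $\grad$ followed by normalization. It can therefore be analyzed by the classical Newton theorem \cite[Chapter 10]{OR} and a bound on the effect of normalizing. Guo, Lin and Liu \cite{GLL} argue in this way for a related iteration on nonnegative tensors.

For O--NCM, the shortest direct proof that we know, and the closest to ours, is that of Li, Bai and Xu \cite[Theorem 2.5]{LBX}. They assume that $H_p(\xast)$ is positive definite, but their argument uses this only to get invertibility. It consists of five estimates: a uniform bound on the inverse of the matrix with block rows $U_{\xv}^TA(\xv)$ and $\xv^T$, a bound on the correction, bounds on the tangential and normal parts of the new error, and an expansion of the normalization.

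\paragraph{Newton's method on manifolds}
As Nguyen \cite{Nguyen} observed, O--NCM is the Riemannian Newton method on the sphere. Its convergence thus also follows from the general theorem \cite[Theorem 6.3.2]{AMS}, which is proved in local coordinates. Sprecher \cite{Sprecher} gives a short proof based on two lemmas about retractions. Other proofs show that the derivative of the iteration map vanishes, using charts or local parametrizations; see \cite[Section 6.3.1]{AMS}, \cite[Theorem 4.1]{HHT}, and \cite[Lemma 4]{Manton} for the underlying principle. We take that strategy from these works. Differentiating a normalized iteration in the ambient space is also how the shifted power method is analyzed in \cite{KM}.

\section{Newton-based methods for the tensor eigen-problem}\label{sec:methods}

We omit the stopping rule of \cite{JWN}, which only truncates the sequence of iterates.

\subsection{Newton correction method}

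NCM generates the sequence
\begin{equation}\label{eq:ncm}
\xkpo=N\big(\xk-A(\xk)^{-1}\grad(\xk)\big).
\end{equation}

\subsubsection*{Convergence guarantees}

\begin{theorem}[{\cite[Theorem 1]{JWN}}]\label{thm:ncm}
Let $(\xast,\lamast)$ be a $\gamma$-Newton-stable eigenpair of $\T$ with $\lamast\ne0$. There is an $\eps>0$, depending only on $\T$, $\gamma$ and $\lamast$, with the following property. For every $\xz\in\R^n$ with $\nrm{\xz-\xast}<\eps$, the sequence \eqref{eq:ncm} is well defined, converges to $\xast$, and satisfies
\begin{equation}\label{eq:rate}
\nrm{\xkpo-\xast}\le\frac{1}{2\eps}\nrm{\xk-\xast}^2,\qquad k\ge0.
\end{equation}
\end{theorem}

\subsection{Orthogonal Newton correction method}

O--NCM looks for the correction in $\xk^\perp$ and generates the sequence
\begin{equation}\label{eq:oncm}
\xkpo=N\big(\xk-U_{\xk}H_p(\xk)^{-1}U_{\xk}^T\grad(\xk)\big).
\end{equation}

\subsubsection*{Convergence guarantees}

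\begin{theorem}[{\cite[Theorem 2]{JWN}}]\label{thm:oncm}
Let $(\xast,\lamast)$ be a $\gamma$-Newton-stable eigenpair of $\T$. There is an $\eps>0$, depending only on $\T$ and $\gamma$, with the following property. For every $\xz\in S_{n-1}$ with $\nrm{\xz-\xast}<\eps$, the sequence \eqref{eq:oncm} is well defined, converges to $\xast$, and satisfies \eqref{eq:rate}.
\end{theorem}

\subsection{A common form for the two methods}

Define
\begin{equation}\label{eq:Phi}
\Phi(\xv)=N\big(\xv-M(\xv)^{-1}\grad(\xv)\big),
\qquad
M(\xv)=\begin{cases}
A(\xv)&\text{for NCM},\\
P_{\xv}H(\xv)+\xv\xv^T&\text{for O--NCM}.
\end{cases}
\end{equation}
Since $M$ and $\grad$ are polynomials, $\Phi$ is smooth on the open set $\Omega\subseteq\R^n$ where $M(\xv)$ is invertible and the argument of $N$ is nonzero. By definition, NCM iterates $\Phi$. The first lemma says that O--NCM does too.

\begin{lemma}\label{lem:form}
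For O--NCM, if $\xk\in S_{n-1}\cap\Omega$, then the step \eqref{eq:oncm} is well defined and equals $\Phi(\xk)$.
\end{lemma}

The second lemma is the computation behind both theorems.

\begin{lemma}\label{lem:flat}
For either method, if $\xast$ is an eigenvector and $M(\xast)$ is invertible, then $\xast\in\Omega$, $\Phi(\xast)=\xast$ and $D\Phi(\xast)=0$.
\end{lemma}

The lemmas and the theorems are proved in Appendix \ref{app:proof}.

\section{Discussion and summary}\label{sec:discussion}

We have derived both convergence theorems of \cite{JWN} from one matrix product, Eq.~\eqref{eq:product} below. We close with three comments.

\paragraph{What is simplified}
On the sphere, our matrix $M$ for O--NCM is the matrix of \cite{LBX} multiplied on the left by $[U_{\xv}\ \xv]$. This removes the basis $U_{\xv}$ and leaves a polynomial in $\xv$, so the whole step can be differentiated in $\R^n$. The five estimates of \cite{LBX} are then replaced by \eqref{eq:product} and Taylor's theorem. For the same reason, no chart, connection or general retraction is needed. For NCM alone, our proof is the textbook argument for Newton's method composed with $N$. The gain is that O--NCM is covered by the same lines.

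\paragraph{Zero eigenvalues}
The proof of Lemma \ref{lem:flat} uses only that $M$ is smooth and that $M(\xast)$ is invertible and has the form $\diag(H_p(\xast),\kappa)$. NCM has $\kappa=-2\lamast$ and O--NCM has $\kappa=1$. This accounts for the hypothesis $\lamast\neq0$ in Theorem \ref{thm:ncm} and for its absence from Theorem \ref{thm:oncm}.

\paragraph{Size of the attraction region}
As in \cite{JWN}, the tensor is fixed and $\eps$ depends on it. This cannot be avoided. For $\mu(\xv)=x_1^3+Kx_2^3$ on $\R^2$ with $K>0$, the eigenvector $(1,0)^T$ has eigenvalue $1$ and is $1$-Newton-stable, yet another eigenvector, $N((1,1/K)^T)$, lies within distance $1/K$ of it. Our argument gives no numerical value for $\eps$. The proofs in \cite{JWN} do produce an explicit constant in the quadratic bound, although their radius also rests on continuity and neither quantity is specified in their theorems.

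\appendix
\section{Convergence of NCM and O--NCM}\label{app:proof}

\begin{proof}[Proof of Lemma \ref{lem:form}]
Evaluate all quantities at $\xv=\xk$ and write $U=U_{\xv}$. From $P_{\xv}=UU^T$ and $\xv^TU=0$ we get $MU=UH_p$. As $M$ is invertible, so is $H_p$, and $M^{-1}U=UH_p^{-1}$. Finally, $\xv^T\grad=0$ gives $\grad=UU^T\grad$, so $M^{-1}\grad=UH_p^{-1}U^T\grad$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
The first two claims follow from $\grad(\xast)=\bm 0$. The matrix $H(\xast)$ is symmetric and $H(\xast)\xast=(m-2)\lamast\xast$. In the orthonormal basis $[U_{\xast}\ \xast]$ it therefore equals $\diag(H_p(\xast),(m-2)\lamast)$. In the same basis, the definitions of $A$ and $M$ give
\begin{equation}\label{eq:blocks}
P_{\xast}=\diag(I,0),\qquad
A(\xast)=\diag(H_p(\xast),-2\lamast),\qquad
M(\xast)=\diag(H_p(\xast),\kappa),
\end{equation}
where $\kappa=-2\lamast$ for NCM and $\kappa=1$ for O--NCM. Now differentiate \eqref{eq:Phi} at $\xast$. We have $DN(\xast)=P_{\xast}$ and $D\grad=A$, while the derivative of $M^{-1}$ is multiplied by $\grad(\xast)=\bm 0$. Hence
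\begin{equation}\label{eq:product}
D\Phi(\xast)=P_{\xast}\big(I-M(\xast)^{-1}A(\xast)\big)
=\begin{pmatrix}I&0\\0&0\end{pmatrix}
\begin{pmatrix}0&0\\0&1+2\lamast/\kappa\end{pmatrix}=0.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ncm} and \ref{thm:oncm}]
Put $\sigma=\min\{\gamma,|\kappa|\}>0$. The identities \eqref{eq:blocks} hold at every eigenpair, so $\xast$ belongs to the compact set
\[
E=\{\xv\in S_{n-1}:\ \grad(\xv)=\bm 0,\ \sigma_{\min}(M(\xv))\ge\sigma\}.
\]
By Lemma \ref{lem:flat}, $E\subset\Omega$. Choose $\eps>0$ so small that the closed $\eps$-neighborhood of $E$ lies in $\Omega$ and $\nrm{D^2\Phi}\le1/\eps$ on it. This choice depends only on $\T$ and $\sigma$, as required. For $\nrm{\xv-\xast}<\eps$, Lemma \ref{lem:flat} and Taylor's theorem give
\[
\nrm{\Phi(\xv)-\xast}\le\frac1{2\eps}\nrm{\xv-\xast}^2\le\frac12\nrm{\xv-\xast}.
\]
The iterates of $\Phi$ from $\xz$ thus stay in this ball, converge to $\xast$, and satisfy \eqref{eq:rate}. For NCM they are the sequence \eqref{eq:ncm}. For O--NCM they are all unit vectors, so by Lemma \ref{lem:form} they are the sequence \eqref{eq:oncm}.
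\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS}
P.-A. Absil, R. Mahony and R. Sepulchre.
\emph{Optimization Algorithms on Matrix Manifolds}.
Princeton University Press, 2008.

\bibitem{AGHKT}
A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky.
Tensor decompositions for learning latent variable models.
\emph{J. Mach. Learn. Res.}, 15:2773--2832, 2014.

\bibitem{GLL}
C.-H. Guo, W.-W. Lin and C.-S. Liu.
A modified Newton iteration for finding nonnegative Z-eigenpairs of a nonnegative tensor.
arXiv:1705.07487, 2017.

\bibitem{HHT}
U. Helmke, K. H\"uper and J. Trumpf.
Newton's method on Gra{\ss}mann manifolds.
arXiv:0709.2205, 2007.

\bibitem{JWN}
A. Jaffe, R. Weiss and B. Nadler.
Newton correction methods for computing real eigenpairs of symmetric tensors.
\emph{SIAM J. Matrix Anal. Appl.}, 39(3):1071--1094, 2018.
Theorem numbers refer to arXiv:1706.02132.

\bibitem{KM}
T. G. Kolda and J. R. Mayo.
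Shifted power method for computing tensor eigenpairs.
\emph{SIAM J. Matrix Anal. Appl.}, 32(4):1095--1124, 2011.

\bibitem{LBX}
D.-H. Li, X. Bai and J. Xu.
Feasible Newton's methods for symmetric tensor Z-eigenvalue problems.
arXiv:2203.06842, 2022.

\bibitem{Lim}
L.-H. Lim.
Singular values and eigenvalues of tensors: a variational approach.
In \emph{Proc. IEEE CAMSAP}, pages 129--132, 2005.

\bibitem{Manton}
J. H. Manton.
A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds.
arXiv:1207.5087, 2012.

\bibitem{Nguyen}
D. Nguyen.
Lagrange multipliers and Rayleigh quotient iteration in constrained type equations.
arXiv:1908.00639, 2019. Also titled \emph{Rayleigh quotient iteration, cubic convergence, and second covariant derivative}.

\bibitem{OR}
J. M. Ortega and W. C. Rheinboldt.
\emph{Iterative Solution of Nonlinear Equations in Several Variables}.
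Academic Press, 1970.

\bibitem{Qi}
L. Qi.
Eigenvalues of a real supersymmetric tensor.
\emph{J. Symbolic Comput.}, 40(6):1302--1324, 2005.

\bibitem{Sprecher}
M. Sprecher.
A direct proof for quadratic convergence of the geometric Newton method.
arXiv:1607.03869, 2016.

\end{thebibliography}

\end{document}
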